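\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,comma]{natbib}
\usepackage[margin=2.5cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Convergence in Sinkhorn divergence on Hilbert spaces\\ and on spaces of negative type}
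\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On compact spaces, Sinkhorn divergences with universal kernels separate probability measures and metrize convergence in law. We determine what holds without compactness for costs of negative type. The divergence is always definite and strictly convex, and we give necessary and sufficient conditions for it to control convergence in law and to metrize Wasserstein convergence. On an infinite dimensional Hilbert space with the cost $\|x-y\|^p$, metrization holds if and only if $p<2$, and we identify the weaker convergence that arises for $p=2$. On $d$-dimensional hyperbolic space with the distance as cost, it holds if and only if the regularization parameter is less than $2/(d-1)$.
\end{abstract}

\section{Introduction}

Entropic optimal transport is a standard tool for comparing probability distributions in machine learning, largely because it can be computed by matrix scaling \citep{Cuturi2013}. Its debiased version, the \emph{Sinkhorn divergence}, serves as a two-sample statistic \citep{Ramdas2017}, as a loss for generative models \citep{Genevay2018}, and as an objective for barycenters \citep{Janati2020}. In these applications, a vanishing divergence should identify the target distribution, and a divergence that tends to zero should force the model to approach the target. This paper determines when these guarantees hold on sample spaces that are not compact, such as function spaces and hyperbolic spaces.

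A \emph{cost} on a space $X$ is a symmetric function $c:X\times X\to[0,\infty)$ that vanishes exactly on the diagonal. For probability measures $\mu,\nu$ on $X$ and $\eps\ge 0$, let
\begin{equation}\label{eq:OT}
\OT_\eps(\mu,\nu)=\inf_\pi\Big\{\int c\diff\pi+\eps\KL(\pi\,|\,\mu\otimes\nu)\Big\},
\end{equation}
where $\pi$ ranges over the couplings of $\mu$ and $\nu$, and the relative entropy term is omitted for $\eps=0$. The Sinkhorn divergence with parameter $\eps>0$ is
\[
S_\eps(\mu,\nu)=\OT_\eps(\mu,\nu)-\tfrac12\OT_\eps(\mu,\mu)-\tfrac12\OT_\eps(\nu,\nu).
\]
We call $S_\eps$ \emph{definite} if $S_\eps(\mu,\nu)>0$ whenever $\mu\ne\nu$. It \emph{controls convergence in law} if $S_\eps(\mu_n,\mu)\to0$ implies $\mu_n\to\mu$ in law. It \emph{metrizes Wasserstein convergence} if $S_\eps(\mu_n,\mu)\to0$ is equivalent to $\OT_0(\mu_n,\mu)\to0$. As is customary, the last term refers to convergent sequences only. The triangle inequality fails for $\sqrt{S_\eps}$ in general \citep{Lavenant2024}.

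The basic guarantee is due to \citet[Theorem 1]{Feydy2019}. If $X$ is a compact metric space, $c$ is Lipschitz, and $e^{-c/\eps}$ is a positive definite universal kernel, then $S_\eps$ is definite, is convex in each argument, and metrizes convergence in law. The extension to unbalanced transport by \citet{Sejourne2019} and the Riemannian theory of \citet{Lavenant2024} also assume compactness. For the quadratic cost on $\R^d$, \citet{Janati2020} extend convexity and positivity to sub-Gaussian measures.

Less is known in infinite dimensions. For the quadratic cost on a Hilbert space, \citet{Minh2020} proves positivity and convexity results for Gaussian measures by means of closed-form expressions. \citet{Minh2021} shows that centered Gaussian measures converge in Sinkhorn divergence as soon as their covariance operators converge in Hilbert--Schmidt norm, which is weaker than Wasserstein convergence. So the compact theorem does not carry over unchanged. To our knowledge, it has remained open which convergence $S_\eps$ induces on general measures, and for which spaces and costs this is Wasserstein convergence.

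We answer both questions for costs of negative type on complete separable spaces, assuming only that the cost is integrable. Negative type is necessary for $S_\eps$ to be non-negative for all $\eps$; see Section \ref{sec:prelim}. In Section \ref{sec:Hilbert}, we treat the quadratic cost on a separable Hilbert space. We show that $S_\eps$ is definite and strictly convex, and that $S_\eps(\mu_n,\mu)\to0$ if and only if the characteristic functions converge and $S_\eps(\mu_n,\delta_0)\to S_\eps(\mu,\delta_0)$. For uniformly integrable second moments, this is exactly convergence in the max-sliced Wasserstein distance. Section \ref{sec:general} gives necessary and sufficient conditions for control of convergence in law and for metrization, and applies them to all powers of the norm on $L^q$, $1\le q\le2$. In Section \ref{sec:proper}, we consider spaces with compact balls and find a sharp threshold in $\eps$ on hyperbolic space. Section \ref{sec:discussion} comments on consequences and limitations.

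\section{Preliminaries}\label{sec:prelim}

\subsection{Entropic optimal transport}

For probability measures $\pi,\rho$ and $h\in L^1(\pi)$, the Gibbs variational inequality states that
\begin{equation}\label{eq:DV}
\int h\diff\pi-\KL(\pi\,|\,\rho)\le\log\int e^h\diff\rho .
\end{equation}
The mutual information $I(\xi;\eta)$ of two random elements is the relative entropy of their joint law with respect to the product of their laws. By the data processing inequality, $I(\xi;\zeta)\le I(\xi;\eta)$ if $\xi$ and $\zeta$ are conditionally independent given $\eta$. If $\eta$ is discrete with probabilities $p=(p_j)$, then $I(\xi;\eta)\le\Ent(p):=-\sum_jp_j\log p_j$. For any numbers $w_j\ge0$,
\begin{equation}\label{eq:Ent}
\Ent(p)\le\sum_jp_jw_j+\log\sum_je^{-w_j}.
\end{equation}

Let $X$ be Polish, $c\in L^1(\mu\otimes\nu)$ and $\eps>0$. Then \eqref{eq:OT} has a unique minimizer, and its density with respect to $\mu\otimes\nu$ is $\exp((f(x)+g(y)-c(x,y))/\eps)$ for some $f\in L^1(\mu)$ and $g\in L^1(\nu)$; see \citet{Csiszar1975} and \citet[Section 4]{Nutz2022}. If $\mu=\nu$, the minimizer is symmetric, so both functions can be replaced by their average. We then call $f=g$ the \emph{symmetric potential} of $\mu$. Inserting the density into \eqref{eq:OT} gives $\OT_\eps(\mu,\mu)=2\int f\diff\mu$.

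\begin{lemma}\label{lem:partition}
Let $c\in L^1(\rho\otimes\rho)$, and let $(A_j)$ be a countable family of disjoint Borel sets with $p_j=\rho(A_j)>0$ and $\sum_jp_j=1$. With $\rho_j=\rho(\cdot\,|\,A_j)$,
\[
\OT_\eps(\rho,\rho)\le\sum_jp_j\OT_\eps(\rho_j,\rho_j)+\eps\Ent(p).
\]
\end{lemma}
\begin{proof}
Let $\pi_j$ be optimal for $(\rho_j,\rho_j)$. Then $\pi=\sum_jp_j\pi_j$ couples $\rho$ with itself, and
$\KL(\pi\,|\,\rho\otimes\rho)=\sum_jp_j\KL(\pi_j\,|\,\rho_j\otimes\rho_j)+\Ent(p)$.
\end{proof}

\subsection{Negative type and further notation}

A cost is of \emph{negative type} if $\sum_{i,j}a_ia_jc(x_i,x_j)\le0$ for all finite families of points $x_i$ and real numbers $a_i$ with $\sum_ia_i=0$. The next lemma explains why we restrict attention to such costs. It uses the known limit of $S_\eps$ as $\eps\to\infty$ \citep{Ramdas2017,Genevay2018}.

\begin{lemma}\label{lem:notneg}
If $c$ is not of negative type, then there are finitely supported $\mu\ne\nu$ such that $S_\eps(\mu,\nu)<0$ for all large $\eps$, and $S_\eps(\mu,\nu)=0$ for some $\eps>0$.
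\end{lemma}
\begin{proof}
Rescaling the $a_i$, we find finitely supported $\mu,\nu$ with $s:=\iint c\diff(\mu-\nu)\diff(\mu-\nu)>0$. On a finite set, optimal couplings have relative entropy $O(1/\eps)$ and hence tend to the product coupling as $\eps\to\infty$. Thus $S_\eps(\mu,\nu)\to-s/2$. Moreover, the mutual information of couplings on a finite set is bounded. So $S_\eps(\mu,\nu)$ is continuous in $\eps$ and tends to $\OT_0(\mu,\nu)>0$ as $\eps\to0$.
\end{proof}

By a theorem of \citet{Schoenberg1938}, $c$ is of negative type if and only if $c(x,y)=\|\psi(x)-\psi(y)\|^2/2$ for a map $\psi$ into a real Hilbert space $H$. In that case, $c^\theta$ is of negative type for $0<\theta\le1$; see \citet[Chapter 3]{Berg1984}.

\begin{definition}
The pair $(X,c)$ is a \emph{space of negative type} if $c$ is a cost of negative type and the metric $\sqrt c$ is complete and separable.
\end{definition}

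For such a space, we fix a base point $o\in X$. We may assume that $\psi(o)=0$ and that $\psi(X)$ has dense span. We therefore regard $X$ as a closed subset of a separable Hilbert space $H$, with $o=0$ and $c(x,y)=\|x-y\|^2/2$. Let $\cP(X)$ be the set of Borel probability measures on $X$ with
\[
M(\mu):=\int c(x,o)\diff\mu(x)<\infty .
\]
All properties of $S_\eps$ defined in the introduction are understood on $\cP(X)$. The quadratic Wasserstein distance of $H$ is $W_2=(2\OT_0)^{1/2}$. Convergence in $W_2$ is equivalent to convergence in law together with uniform integrability of $c(\cdot,o)$, and finitely supported measures are $W_2$-dense \citep[Chapter 6]{Villani2009}. If $c$ is the $p$-th power of a metric on $X$, this is $p$-Wasserstein convergence for that metric.

Expanding the square in \eqref{eq:OT} leads to the functionals
\[
T_\eps(\mu,\nu):=M(\mu)+M(\nu)-\OT_\eps(\mu,\nu)=\max_{\xi\sim\mu,\ \eta\sim\nu}\big\{\E\ip\xi\eta-\eps I(\xi;\eta)\big\}
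\]
and $\Lambda_\eps(\mu):=T_\eps(\mu,\mu)/2=M(\mu)-\OT_\eps(\mu,\mu)/2$. They satisfy
\begin{equation}\label{eq:S}
S_\eps(\mu,\nu)=\Lambda_\eps(\mu)+\Lambda_\eps(\nu)-T_\eps(\mu,\nu),\qquad 0\le\Lambda_\eps(\mu)=S_\eps(\mu,\delta_o)\le M(\mu),
\end{equation}
where non-negativity follows by taking $\xi$ and $\eta$ independent. Replacing $c$ by $c/\eps$ amounts to a dilation of $H$ and reduces our statements for a fixed $\eps$ to the case $\eps=1$. We do this in the proofs, and an omitted index means $\eps=1$. By \eqref{eq:DV},
\begin{equation}\label{eq:Lupper}
2\Lambda(\mu)\le\log\iint e^{\ip xy}\diff\mu(x)\diff\mu(y).
\end{equation}

For $\mu\in\cP(H)$, we write $\hat\mu(u)=\int e^{i\ip ux}\diff\mu(x)$ for the characteristic function, $\Sigma_\mu=\int x\otimes x\diff\mu(x)$ for the second moment operator, and $g\#\mu$ for the image under a map $g$. The \emph{max-sliced Wasserstein distance} \citep{Deshpande2019} is
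\[
\overline W_2(\mu,\nu):=\sup_{\|u\|=1}W_2\big(\ip\cdot u\#\mu,\ \ip\cdot u\#\nu\big).
\]

\section{The quadratic cost on Hilbert spaces}\label{sec:Hilbert}

Throughout this section, $X=H$ is a separable Hilbert space and $c(x,y)=\|x-y\|^2/2$. Thus $\cP(H)$ consists of all probability measures with finite second moment.

\subsection{Definiteness and convexity}

\begin{theorem}\label{thm:definite}
For every $\eps>0$, the divergence $S_\eps$ is definite on $\cP(H)$ and strictly convex in each argument. Consequently, the same holds on every space of negative type.
\end{theorem}

On compact spaces, \citet{Feydy2019} work with the kernel mean embedding of the measure $e^f\mu$, where $f$ is the symmetric potential. \citet{Sejourne2019} and \citet{Lavenant2024} bound the Sinkhorn divergence from below by the squared distance between such embeddings. We follow this approach, but we have no a priori bound on the mass of $e^f\mu$. We therefore absorb the factor $e^{-\|x\|^2/2}$ of the Gaussian kernel into the measure, as in the proof of \citet[Theorem 3.1]{Ziegel2022}. We also use Lemma 3.3 of that paper: two finite measures on $H$ are equal if their moment generating functions are finite and agree on a ball around the origin.

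Let $\cF$ be the reproducing kernel Hilbert space of $K(x,y)=e^{\ip xy}$ on $H$. Its elements are continuous and satisfy $|F(x)|\le\|F\|_\cF\,e^{\|x\|^2/2}$. The linear span $\cE$ of the functions $K(\cdot,v)$, $v\in H$, is dense in $\cF$ and closed under multiplication.

\begin{lemma}\label{lem:embedding}
For each $\mu\in\cP(H)$, there is a finite measure $\tau_\mu$ on $H$ whose moment generating function $B_\mu(x)=\int e^{\ip xy}\diff\tau_\mu(y)$ has the following properties.
\begin{enumerate}
\item[(a)] $B_\mu$ is a unit vector in $\cF$, and $\diff\mu=B_\mu\diff\tau_\mu$.
\item[(b)] For all $F\in\cF$, we have $\int|F|\diff\tau_\mu\le\|F\|_\cF$ and $\int F\diff\tau_\mu=\ip F{B_\mu}_\cF$.
\item[(c)] $\log B_\mu\in L^1(\nu)$ for all $\nu\in\cP(H)$, and $\Lambda(\mu)=\int\log B_\mu\diff\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ be a real-valued Borel version of the symmetric potential, and define $\tau=\tau_\mu$ by $\diff\tau=\exp(f(x)-\|x\|^2/2)\diff\mu$. The optimal coupling of $\mu$ with itself is then given by $\diff\pi=K\diff(\tau\otimes\tau)$. The sets $A_j=\{x:\|x\|\le j,\ f(x)\le j\}$ increase to $H$ and have finite $\tau$-measure. For a Borel set $A$ contained in some $A_j$ and a Borel function $s$ with $|s|\le1$, the Bochner integral $V(s,A)=\int_As(y)K(\cdot,y)\diff\tau(y)$ exists in $\cF$, and
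\[
\|V(s,A)\|_\cF^2=\int_{A\times A}s(x)s(y)\diff\pi(x,y)\le\mu(A).
\]
Hence $(V(1,A_j))_j$ is a Cauchy sequence, and its limit has squared norm $\lim_j\pi(A_j\times A_j)=1$. By monotone convergence, the limit is $B_\mu$. In particular, $\tau(H)=B_\mu(0)\le1$. The first marginal of $\pi$ is $B_\mu\diff\tau$, which proves (a).

With $s=\operatorname{sign}F$, we get $\int_{A_j}|F|\diff\tau=\ip F{V(s,A_j)}_\cF\le\|F\|_\cF$. Letting $j\to\infty$ here and in $\int_{A_j}F\diff\tau=\ip F{V(1,A_j)}_\cF$ gives (b).

The bounds $\tau(A_j)e^{-j\|x\|}\le B_\mu(x)\le e^{\|x\|^2/2}$ give the integrability in (c). By (a), $\log B_\mu(x)=\|x\|^2/2-f(x)$ for $\mu$-almost all $x$. So $\int\log B_\mu\diff\mu=M(\mu)-\OT(\mu,\mu)/2=\Lambda(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:definite}]
Apply \eqref{eq:DV} to the optimal coupling of $\mu$ and $\nu$, with $\rho=\mu\otimes\nu$ and $h(x,y)=\ip xy-\log B_\mu(x)-\log B_\nu(y)$. By Lemma \ref{lem:embedding} and \eqref{eq:S}, the left hand side is $-S(\mu,\nu)$, and $\int e^h\diff\rho=\int B_\nu\diff\tau_\mu=\ip{B_\mu}{B_\nu}_\cF$. Therefore,
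\begin{equation}\label{eq:lower}
S(\mu,\nu)\ge-\log\ip{B_\mu}{B_\nu}_\cF\ge\tfrac12\|B_\mu-B_\nu\|_\cF^2 .
\end{equation}
If $B_\mu=B_\nu$, then $\tau_\mu=\tau_\nu$ by the uniqueness result quoted above, and so $\mu=\nu$. This proves definiteness.

For $\mu\ne\nu$, Jensen's inequality gives
\[
\int\log B_\nu\diff\mu-\Lambda(\mu)\le\log\int\frac{B_\nu}{B_\mu}\diff\mu=\log\ip{B_\mu}{B_\nu}_\cF<0 .
\]
Let $\nu=(1-t)\mu_0+t\mu_1$ with $\mu_0\ne\mu_1$ and $0<t<1$. It follows that $\Lambda(\nu)=\int\log B_\nu\diff\nu<(1-t)\Lambda(\mu_0)+t\Lambda(\mu_1)$. Finally, $T$ is concave in each argument, because relative entropy is jointly convex. Strict convexity now follows from \eqref{eq:S}.
\end{proof}

\subsection{The induced convergence}

Wasserstein convergence amounts to convergence in law together with convergence of $M$. The next theorem gives the corresponding description for $S_\eps$, in which $\Lambda_\eps$ takes the place of $M$.

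\begin{theorem}\label{thm:convergence}
Let $\eps>0$ and $\mu,\mu_1,\mu_2,\ldots\in\cP(H)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $S_\eps(\mu_n,\mu)\to0$.
\item[(ii)] $\hat\mu_n\to\hat\mu$ pointwise and $\Lambda_\eps(\mu_n)\to\Lambda_\eps(\mu)$.
\item[(iii)] $\overline W_2(\mu_n,\mu)\to0$ and $\Lambda_\eps(\mu_n)\to\Lambda_\eps(\mu)$.
\end{enumerate}
\end{theorem}

In particular, $S_\eps$ has the same convergent sequences as the metric $\overline W_2(\mu,\nu)+|\Lambda_\eps(\mu)-\Lambda_\eps(\nu)|$. Under uniform integrability, the second term can be dropped. We then obtain a counterpart, for arbitrary measures, of the Hilbert--Schmidt criterion of \citet{Minh2021}.

\begin{corollary}\label{cor:sliced}
Suppose in addition that $\|x\|^2$ is uniformly integrable under $(\mu_n)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $S_\eps(\mu_n,\mu)\to0$.
\item[(ii)] $\overline W_2(\mu_n,\mu)\to0$.
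\item[(iii)] $\hat\mu_n\to\hat\mu$ pointwise and $\Sigma_{\mu_n}\to\Sigma_\mu$ in Hilbert--Schmidt norm.
\end{enumerate}
\end{corollary}

The main difficulty in Theorem \ref{thm:convergence} is that $M(\mu_n)$ may tend to infinity along a convergent sequence; see Example \ref{ex:escape}. The Cauchy--Schwarz inequality is then of no use. The following lemma replaces the second moment of one factor by $\Lambda$ and a mutual information.

\begin{lemma}\label{lem:Young}
Let $\xi\sim\mu$ and $\zeta$ be square integrable random vectors in $H$. For all $t>0$,
\begin{equation}\label{eq:Young}
\E\ip\xi\zeta\le t\big(\Lambda(\mu)+I(\xi;\zeta)\big)+\frac{\E\|\zeta\|^2}{2t}.
\end{equation}
Moreover, for $\mu,\nu,\nu'\in\cP(H)$ and any unit vector $u$,
\begin{align}
T(\mu,\nu)&\le\tfrac12\Lambda(\mu)+2M(\nu),\label{eq:Tbound}\\
T(\mu,\nu)-T(\mu,\nu')&\le\big(4\Lambda(\mu)+8M(\nu)\big)^{1/2}\,W_2(\nu,\nu'),\label{eq:TLip}\\
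\int\ip xu^2\diff\mu(x)&\le4\Lambda(\mu)+9.\label{eq:slice}
\end{align}
In particular, $T$, $\Lambda$ and $S$ are continuous with respect to $W_2$.
\end{lemma}
\begin{proof}
Let $\rho$ be the law of $\zeta/t$. Since $S(\mu,\rho)\ge0$, we have
\[
\E\ip\xi{\zeta/t}-I(\xi;\zeta)\le T(\mu,\rho)\le\Lambda(\mu)+\Lambda(\rho)\le\Lambda(\mu)+M(\rho).
\]
This is \eqref{eq:Young}, and the choice $t=1/2$ yields \eqref{eq:Tbound}.

Let $(\xi,\eta)$ be optimal for $T(\mu,\nu)$, and write $J=I(\xi;\eta)<\infty$. Comparison with the independent coupling and \eqref{eq:Young} give
\[
J\le\E\ip\xi{\eta-\E\eta}\le\tfrac12(\Lambda(\mu)+J)+2M(\nu).
\]
Hence $\Lambda(\mu)+J\le2\Lambda(\mu)+4M(\nu)$. We now combine gluing with data processing, as in \citet{Eckstein2022}. Choose $\eta'\sim\nu'$ with $\E\|\eta-\eta'\|^2=W_2(\nu,\nu')^2$ and conditionally independent of $\xi$ given $\eta$. Then both $I(\xi;\eta')$ and $I(\xi;\eta-\eta')$ are at most $J$. Optimizing over $t$ in \eqref{eq:Young}, we obtain
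\[
T(\mu,\nu)-T(\mu,\nu')\le\E\ip\xi{\eta-\eta'}\le\big(2\Lambda(\mu)+2J\big)^{1/2}W_2(\nu,\nu'),
\]
which proves \eqref{eq:TLip}. Continuity follows because $T$ is symmetric and $\Lambda\le M$.

For \eqref{eq:slice}, let $N$ be a nearest integer to $Z=\ip\xi u$, so that $|Z-N|\le1/2$ and $|N|\le2|Z|$. Apply \eqref{eq:Young} with $\zeta=Nu$ and $t=1$, and \eqref{eq:Ent} with $w_j=j^2/16$. This gives
\[
\tfrac12\E Z^2-\tfrac18\le\E\big(ZN-\tfrac12N^2\big)\le\Lambda(\mu)+I(\xi;N)\le\Lambda(\mu)+\tfrac14\E Z^2+\log\sum_{j\in\mathbb Z}e^{-j^2/16}.
\]
The last term is at most $\log(1+4\sqrt\pi)<2.1$, and \eqref{eq:slice} follows.
\end{proof}

\begin{lemma}\label{lem:weak}
Let $\mu_n,\mu\in\cP(H)$ with $\hat\mu_n\to\hat\mu$ pointwise.
\begin{enumerate}
\item[(a)] If $\sup_n\Lambda(\mu_n)<\infty$, then $T(\mu_n,\nu)\to T(\mu,\nu)$ for every $\nu\in\cP(H)$.
\item[(b)] $\liminf_n\Lambda(\mu_n)\ge\Lambda(\mu)$.
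\item[(c)] Suppose that $\Lambda(\mu_n)\to\Lambda(\mu)$. Let $g_n\ge0$ be Borel functions and $C$ a constant such that $\int g_n\diff\rho\le C(\Lambda(\rho)+1)$ for all $n$ and all $\rho\in\cP(H)$ with $\rho\ll\mu_n$. Then
\[
\lim_{r\to\infty}\ \sup_n\int_{\{g_n>r\}}g_n\diff\mu_n=0 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:TLip}, the functions $T(\mu_n,\cdot)$ and $T(\mu,\cdot)$ are equicontinuous with respect to $W_2$. So we may assume that $\nu$ has finite support, contained in the ball $\{\|y\|\le r\}$. Let $P$ be the orthogonal projection onto the span of this support. By L\'evy's continuity theorem, $P\#\mu_n\to P\#\mu$ in law. The second moments of these measures are bounded by \eqref{eq:slice}, so they converge in $1$-Wasserstein distance. By gluing, there are couplings $(\xi_n,\xi_n')$ of $\mu_n$ and $\mu$ with $\E\|P(\xi_n-\xi_n')\|\to0$.

Choose $\eta\sim\nu$ such that $(\xi_n,\eta)$ is optimal for $T(\mu_n,\nu)$ and $\eta$ is conditionally independent of $\xi_n'$ given $\xi_n$. Data processing gives
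\[
T(\mu,\nu)\ge\E\ip{\xi_n'}\eta-I(\xi_n;\eta)\ge T(\mu_n,\nu)-r\,\E\|P(\xi_n-\xi_n')\|.
\]
The same bound holds with $\mu$ and $\mu_n$ interchanged, which proves (a).

(b) Along any subsequence on which $\Lambda(\mu_n)$ is bounded, Theorem \ref{thm:definite} and (a) give $\Lambda(\mu_n)\ge T(\mu_n,\mu)-\Lambda(\mu)\to\Lambda(\mu)$.

(c) The integrals $\int g_n\diff\mu_n$ are bounded. If the claim fails, then along a subsequence there are $r_n\to\infty$ and $\delta>0$ such that $\int_{A_n}g_n\diff\mu_n\ge\delta$, where $A_n=\{g_n>r_n\}$. By Markov's inequality, $0<t_n:=\mu_n(A_n)\to0$. Put $\alpha_n=\mu_n(\cdot\,|\,A_n^c)$ and $\beta_n=\mu_n(\cdot\,|\,A_n)$. Since $M$ is affine, Lemma \ref{lem:partition} gives
\[
\Lambda(\mu_n)\ge(1-t_n)\Lambda(\alpha_n)+t_n\Lambda(\beta_n)-\tfrac12\Ent(t_n,1-t_n).
\]
As $|\hat\alpha_n-\hat\mu_n|\le2t_n$, part (b) applies to $(\alpha_n)$. It follows that $t_n\Lambda(\beta_n)\to0$. But then $\delta\le t_n\int g_n\diff\beta_n\le Ct_n(\Lambda(\beta_n)+1)\to0$, a contradiction.
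\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convergence}]
Clearly (iii) implies (ii), and (ii) implies (i) by \eqref{eq:S} and Lemma \ref{lem:weak}(a).

Assume (i). By \eqref{eq:lower}, $B_{\mu_n}\to B_\mu$ in $\cF$. We first show that
\begin{equation}\label{eq:cf}
\hat\mu_n(u_n)-\hat\mu(u_n)\to0\quad\text{for every bounded sequence $(u_n)$ in $H$.}
\end{equation}
For fixed $v\in H$, consider the entire functions
\[
h_n(z)=\int e^{\ip vx+z\ip{u_n}x}\diff(\tau_{\mu_n}-\tau_\mu)(x),\quad z\in\mathbb C .
\]
They are locally uniformly bounded, since $|h_n(z)|\le2\exp(\|v+(\operatorname{Re}z)u_n\|^2/2)$. For real $z$, we have $h_n(z)=(B_{\mu_n}-B_\mu)(v+zu_n)\to0$. By Vitali's theorem, $h_n(i)\to0$. Therefore $\int e^{i\ip{u_n}x}G(x)\diff(\tau_{\mu_n}-\tau_\mu)(x)\to0$ for every $G\in\cE$. By Lemma \ref{lem:embedding}(a) and (b), this integral differs from $\hat\mu_n(u_n)-\hat\mu(u_n)$ by at most $\|B_{\mu_n}-G\|_\cF+\|B_\mu-G\|_\cF$. Letting $n\to\infty$ and then $G\to B_\mu$ proves \eqref{eq:cf}.

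By \eqref{eq:S} and \eqref{eq:Tbound}, $S(\mu_n,\mu)\ge\Lambda(\mu_n)/2-2M(\mu)$, so $\Lambda(\mu_n)$ is bounded. Lemma \ref{lem:weak}(a) now shows that
\[
\Lambda(\mu_n)=S(\mu_n,\mu)+T(\mu_n,\mu)-\Lambda(\mu)\to\Lambda(\mu).
\]

Finally, let $u_n$ be arbitrary unit vectors, and let $\alpha_n$ and $\beta_n$ be the laws of $\ip\cdot{u_n}$ under $\mu_n$ and $\mu$, respectively. Both sequences have uniformly integrable second moments. For $(\alpha_n)$, this follows from \eqref{eq:slice} and Lemma \ref{lem:weak}(c), and for $(\beta_n)$ from $\ip x{u_n}^2\le\|x\|^2$. Hence both are relatively compact for $W_2$ on $\R$. By \eqref{eq:cf}, their limits along any common convergent subsequence agree. Thus $W_2(\alpha_n,\beta_n)\to0$, which proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sliced}]
Theorem \ref{thm:convergence} shows that (i) implies (ii). Under (ii), $\ip{\Sigma_{\mu_n}u}u\to\ip{\Sigma_\mu u}u$ uniformly in unit vectors $u$, so $\Sigma_{\mu_n}\to\Sigma_\mu$ in operator norm. The traces are bounded by $L:=\sup_n2M(\mu_n)<\infty$. Hence (iii) follows from
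\[
\|\Sigma_{\mu_n}-\Sigma_\mu\|_{\mathrm{HS}}^2\le\|\Sigma_{\mu_n}-\Sigma_\mu\|_{\mathrm{op}}\,(L+\operatorname{tr}\Sigma_\mu).
\]

Assume (iii). By Theorem \ref{thm:convergence} and Lemma \ref{lem:weak}(b), it suffices to show that $\limsup_n\Lambda(\mu_n)\le\Lambda(\mu)$. Let $(\xi,\xi')$ be optimal for $T(\mu_n,\mu_n)$, so that $I(\xi;\xi')\le\OT(\mu_n,\mu_n)\le L$. Let $P$ be an orthogonal projection of finite rank and $Q=\operatorname{id}-P$. For $r>0$, define
\[
h(x,y)=\ip{Qx}{Qy}\mathbf 1\{\|x\|\le r,\ \|y\|\le r\},\qquad\omega(r)=\sup_n\int_{\{\|x\|>r\}}\|x\|^2\diff\mu_n(x).
\]
Data processing and the Cauchy--Schwarz inequality give
\[
2\Lambda(\mu_n)\le2\Lambda(P\#\mu_n)+\E\ip{Q\xi}{Q\xi'}\le2\Lambda(P\#\mu_n)+\E h(\xi,\xi')+2\sqrt{L\omega(r)} .
\]
We have $|h|\le r^2$ and $\int h^2\diff(\mu_n\otimes\mu_n)\le\|Q\Sigma_{\mu_n}Q\|_{\mathrm{HS}}^2$. For $t>0$, apply \eqref{eq:DV} to $th$ and use $e^{th}\le1+t|h|e^{tr^2}$. This yields $\E h(\xi,\xi')\le L/t+e^{tr^2}\|Q\Sigma_{\mu_n}Q\|_{\mathrm{HS}}$. By uniform integrability, $P\#\mu_n\to P\#\mu$ in $W_2$. Consequently,
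\[
\limsup_n2\Lambda(\mu_n)\le2\Lambda(P\#\mu)+L/t+e^{tr^2}\|Q\Sigma_\mu Q\|_{\mathrm{HS}}+2\sqrt{L\omega(r)} .
\]
As $P$ increases to the identity, $P\#\mu\to\mu$ in $W_2$ and $\|Q\Sigma_\mu Q\|_{\mathrm{HS}}\to0$. We conclude by letting $t$ and $r$ tend to infinity afterwards.
\end{proof}

In the next two examples, $(e_j)_{j\ge1}$ is an orthonormal sequence in $H$.

\begin{example}[Undetected noise]\label{ex:noise}
Let $\xi\sim\mu\in\cP(H)$, let $U_n$ be uniform on $\{1,\dots,n\}$ and independent of $\xi$, and let $\mu_n$ be the law of $\xi+e_{U_n}$. Then $\overline W_2(\mu_n,\mu)^2\le1/n$, so Corollary \ref{cor:sliced} gives $S_\eps(\mu_n,\mu)\to0$ for every $\eps$. However, $\|\xi+e_{U_n}\|^2\to\|\xi\|^2+1$ in probability. Thus control of convergence in law fails at \emph{every} target $\mu$.
\end{example}

\begin{example}[Dependence on $\eps$]\label{ex:escape}
Fix $a>0$, and let $\mu_n$ be uniform on the points $\sqrt{a\log n}\,e_j$, $j\le n$. The probability measure proportional to $e^{\ip xy/\eps}\diff\mu_n(x)\diff\mu_n(y)$ has both marginals equal to $\mu_n$, and it attains equality in \eqref{eq:DV}. Hence
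\[
S_\eps(\mu_n,\delta_0)=\frac\eps2\log\Big(1-\frac1n+n^{a/\eps-1}\Big).
\]
This tends to zero for $\eps>a$, although all mass escapes to infinity. It tends to infinity for $\eps<a$, although $\overline W_2(\mu_n,\delta_0)\to0$. In particular, no two values of $\eps$ induce the same convergence. The origin and the supports of the $\mu_n$ form a set whose bounded subsets are finite, so local compactness does not guarantee control of convergence in law either.
\end{example}

\section{Metrization on spaces of negative type}\label{sec:general}

\subsection{General results}

Let $(X,c)$ be a space of negative type, and let $H_\eps$ be the reproducing kernel Hilbert space of $e^{-c/\eps}$ on $X$. We first characterize control of convergence in law.

\begin{theorem}\label{thm:law}
For each $\eps>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $S_\eps$ controls convergence in law on $\cP(X)$.
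\item[(ii)] For every $x\in X$, $S_\eps(\mu_n,\delta_x)\to0$ implies $\mu_n\to\delta_x$ in law.
\item[(iii)] The sets $\{F>0\}$, $F\in H_\eps$, form a base of the topology of $X$.
\end{enumerate}
\end{theorem}
\begin{proof}
The space $H_1$ consists of the restrictions to $X$ of the functions $e^{-\|\cdot\|^2/2}F$, $F\in\cF$. So we may let $F$ range over $\cF$ in (iii). Trivially, (i) implies (ii).

Suppose that (iii) fails at some point, which we take as the base point $o=0$. Then there is $\delta>0$ such that no $F\in\cF$ is positive at $0$ and non-positive on $A=\{y\in X:\|y\|\ge\delta\}$. By the Hahn--Banach theorem, $K(\cdot,0)$ lies in the closed convex cone generated by $\{K(\cdot,y):y\in A\}$. Choose finitely supported non-negative measures $\sigma_n$ on $A$ with $\int K(\cdot,y)\diff\sigma_n(y)\to K(\cdot,0)$ in $\cF$. Evaluating at $0$ gives $\sigma_n(A)\to1$, and taking norms gives $\iint K\diff\sigma_n\diff\sigma_n\to1$. By \eqref{eq:Lupper}, the measures $\mu_n=\sigma_n/\sigma_n(A)$ satisfy $S(\mu_n,\delta_0)\to0$. They are supported on $A$, so (ii) fails.

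Now assume (iii), and let $S(\mu_n,\mu)\to0$. We claim that for $F_1,\dots,F_m\in\cF$, the law of $(F_1,\dots,F_m)$ under $\mu_n$ converges to its law under $\mu$. Functions in $\cE$ depend continuously on finitely many linear functionals, so for them the claim follows from Theorem \ref{thm:convergence}. Let $F\in\cF$, $G,G_0\in\cE$ and $t>0$, and put $D=\{|F-G|>t\}$. Lemma \ref{lem:embedding}(b) gives $\tau_{\mu_n}(D)\le\|F-G\|_\cF/t$. Together with the Cauchy--Schwarz inequality, it also gives
\[
\mu_n(D)\le\|B_{\mu_n}-G_0\|_\cF+\int_D|G_0|\diff\tau_{\mu_n}\le\|B_{\mu_n}-G_0\|_\cF+\Big(\frac{\|G_0^2\|_\cF\,\|F-G\|_\cF}t\Big)^{1/2}.
\]
Recall that $B_{\mu_n}\to B_\mu$. Letting $n\to\infty$, then $G\to F$, and then $G_0\to B_\mu$ shows that
\[
\lim_{G\to F}\ \limsup_n\mu_n(|F-G|>t)=0 .
\]
Convergence in $\cF$ implies pointwise convergence, so the claim follows by the approximation theorem for convergence in law \citep[Theorem 3.2]{Billingsley1999}.

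By (iii) and separability, any open set $U\subseteq X$ is a countable union of sets $\{x\in X:F_j(x)>0\}$. The claim and the portmanteau theorem give
\[
\liminf_n\mu_n(U)\ge\liminf_n\mu_n\big(\max_{j\le m}F_j>0\big)\ge\mu\big(\max_{j\le m}F_j>0\big).
\]
The right hand side tends to $\mu(U)$ as $m\to\infty$, which proves (i).
\end{proof}

For Wasserstein convergence, there is a criterion in terms of the geometry of $X$. It has two parts, one for bounded sets and one for the behavior at infinity.

\begin{definition}
The space $(X,c)$ has the \emph{Kadec--Klee property} if the conditions
\[
\sup_nc(x_n,x)<\infty,\qquad c(x_n,y)-c(x_n,x)\to c(x,y)\quad\text{for all $y\in X$}
\]
imply that $c(x_n,x)\to0$. With $X_R=\{x\in X:c(x,o)\le R\}$, its \emph{growth rate} at $\eps>0$ is
\[
\gamma(\eps):=\limsup_{R\to\infty}\frac{\eps\log D_\eps(R)}R,\qquad D_\eps(R):=\sup_{\rho\in\cP(X_R)}\Big(\iint e^{-c(x,y)/\eps}\diff\rho(x)\diff\rho(y)\Big)^{-1}.
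\]
\end{definition}

We have $c(x_n,y)-c(x_n,x)-c(x,y)=\ip{x_n-x}{x-y}$, and the vectors $x-y$, $y\in X$, have dense span. So the Kadec--Klee property says that a sequence in $X$ which converges weakly in $H$ to a point of $X$ also converges in norm. If $c$ is a metric, $D_\eps(R)$ is the maximum diversity of the ball $X_R$ for the metric $c/\eps$ \citep{Meckes2013}. The growth rate does not depend on $o$, because $\sqrt c$ is a metric.

\begin{theorem}\label{thm:main}
Let $(X,c)$ be a space of negative type and $\eps>0$. Then $S_\eps$ metrizes Wasserstein convergence on $\cP(X)$ if and only if $(X,c)$ has the Kadec--Klee property and $\gamma(\eps)<2$. If the Kadec--Klee property fails, then $S_\eps$ does not control convergence in law, even among measures supported on a suitable bounded set.
\end{theorem}

For bounded costs, $\gamma(\eps)=0$ and Wasserstein convergence is convergence in law. In that case, the Kadec--Klee property is the exact replacement for the compactness assumed by \citet{Feydy2019}. For the quadratic cost in infinite dimensions, it holds on the unit sphere and fails on the unit ball.

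The proof of Theorem \ref{thm:main} uses the following identity. On compact spaces, it is a special case of a conjugacy formula of \citet{Mensch2019}.

\begin{lemma}\label{lem:capacity}
For all $R\ge0$, we have $\eps\log D_\eps(R)=\sup_{\rho\in\cP(X_R)}\OT_\eps(\rho,\rho)\le2R$. In particular, $\gamma(\eps)\le2$.
\end{lemma}
\begin{proof}
Let $\eps=1$ and $\rho\in\cP(X_R)$. By \eqref{eq:DV}, $\OT(\rho,\rho)\ge-\log\iint e^{-c}\diff\rho\diff\rho$. Conversely, let $f$ be the symmetric potential of $\rho$ and $m=e^f\rho$. Then $\iint e^{-c}\diff m\diff m=1$. Since $c$ is bounded on $X_R\times X_R$, the measure $m$ is finite, and normalizing it shows that $m(X_R)^2\le D_1(R)$. By Jensen's inequality, $\OT(\rho,\rho)=2\int f\diff\rho\le2\log m(X_R)\le\log D_1(R)$. Finally, $\OT(\rho,\rho)=2M(\rho)-2\Lambda(\rho)\le2R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Wasserstein convergence always implies $S(\mu_n,\mu)\to0$, by Lemma \ref{lem:Young}. It remains to decide when the converse holds.

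Suppose that the Kadec--Klee property fails. Then there are $x_j,x\in X$ such that $y_j=x_j-x$ tends to zero weakly and $0<\delta\le\|y_j\|\le r$. Passing to a subsequence, we may assume that $|\ip{y_i}{y_j}|\le1/j$ for $i<j$. Let $\mu_n=n^{-1}\sum_{j=n+1}^{2n}\delta_{x_j}$. By translation invariance of $S$ on $\cP(H)$ and \eqref{eq:Lupper},
\[
2S(\mu_n,\delta_x)\le\log\big(e^{r^2}/n+e^{1/n}\big)\to0,
\]
but $\mu_n$ does not converge to $\delta_x$ in law.

Suppose that $\gamma(1)=2$. By Lemma \ref{lem:capacity}, there are $R_n\to\infty$ and $\rho_n\in\cP(X_{R_n})$ with $(M(\rho_n)-\Lambda(\rho_n))/R_n\to1$. Since $M(\rho_n)\le R_n$ and $\Lambda\ge0$, this forces $M(\rho_n)/R_n\to1$ and $\Lambda(\rho_n)/R_n\to0$. Let $\mu_n=(1-1/R_n)\delta_o+\rho_n/R_n$. By convexity, $S(\mu_n,\delta_o)\le\Lambda(\rho_n)/R_n\to0$, whereas $\OT_0(\mu_n,\delta_o)=M(\mu_n)\to1$. Hence both conditions are necessary.

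Now assume both conditions. Choose $\kappa\in(0,1)$ and $b$ such that $\log D_1(R)\le(2-2\kappa)R+b$ for all $R\ge0$. For $\rho\in\cP(X)$, apply Lemma \ref{lem:partition} to the shells $\{j\le c(\cdot,o)<j+1\}$, $j\ge0$, of positive mass. Lemma \ref{lem:capacity} and \eqref{eq:Ent} with $w_j=\kappa j$ give
\[
\OT(\rho,\rho)\le(2-2\kappa)(M(\rho)+1)+b+\kappa M(\rho)-\log(1-e^{-\kappa}).
\]
The left hand side equals $2M(\rho)-2\Lambda(\rho)$. So there is a constant $C$ such that
\begin{equation}\label{eq:coercive}
M(\rho)\le C(\Lambda(\rho)+1)\quad\text{for all $\rho\in\cP(X)$.}
\end{equation}
Let $S(\mu_n,\mu)\to0$. By Theorem \ref{thm:convergence}, \eqref{eq:coercive} and Lemma \ref{lem:weak}(c), the function $c(\cdot,o)$ is uniformly integrable under $(\mu_n)$.

It remains to prove convergence in law. By Theorem \ref{thm:law}, it suffices to do so for $\mu=\delta_x$. If convergence fails, then uniform integrability provides $\delta,r>0$ such that $A=\{y\in X:\delta\le\|y-x\|\le r\}$ has $\mu_n(A)\ge\delta$ for infinitely many $n$. Let $(u_i)$ be dense in $H$. By Theorem \ref{thm:convergence}, each $\ip{\cdot-x}{u_i}$ tends to zero in $\mu_n$-probability. Therefore, for every $m$, there is $x_m\in A$ with $|\ip{x_m-x}{u_i}|\le1/m$ for all $i\le m$. The sequence $(x_m)$ converges to $x$ weakly but not in norm, which contradicts the Kadec--Klee property.
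\end{proof}

\begin{corollary}\label{cor:critical}
For every space of negative type, there is $\eps^*\in[0,\infty]$ such that $S_\eps$ metrizes Wasserstein convergence if and only if $\eps<\eps^*$.
\end{corollary}
\begin{proof}
For $\eps<\eps'$, we have $\OT_\eps\le\OT_{\eps'}\le(\eps'/\eps)\OT_\eps$. By Lemma \ref{lem:capacity}, $\gamma$ is therefore non-decreasing and continuous on $(0,\infty)$. The Kadec--Klee property does not involve $\eps$.
\end{proof}

\subsection{Powers of the norm on $L^q$-spaces}

Both obstructions in Theorem \ref{thm:main} disappear when the cost is raised to any power less than one.

\begin{proposition}\label{prop:power}
Let $(X,c_0)$ be a space of negative type and $0<\theta<1$. For the cost $c=c_0^\theta$, the divergence $S_\eps$ metrizes Wasserstein convergence for every $\eps>0$.
\end{proposition}
\begin{proof}
The conclusion passes to closed subsets, and constant factors in $c$ only change $\eps$. So we may assume that $X\neq\{0\}$ is itself a separable Hilbert space, with $o=0$ and $c(x,y)=\|x-y\|^{2\theta}$. In this proof, norms and inner products refer to $X$. For independent $\xi,\xi'\sim\rho\in\cP(X_R)$, Jensen's inequality gives
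\[
\OT_\eps(\rho,\rho)\le\E\|\xi-\xi'\|^{2\theta}\le(2\E\|\xi\|^2)^\theta\le2^\theta R .
\]
Hence $\gamma(\eps)\le2^\theta<2$.

Suppose that a bounded sequence $(x_n)$ violates the Kadec--Klee property at $x$. By translation, we may take $x=0$. Along a subsequence, $\|x_n\|\to r>0$ and $x_n$ converges weakly to some $z$. Choose $y\ne0$ with $\ip zy\ge0$. Then
\[
\|y\|^{2\theta}=\lim_n\big(\|x_n-y\|^{2\theta}-\|x_n\|^{2\theta}\big)\le(r^2+\|y\|^2)^\theta-r^{2\theta}<\|y\|^{2\theta},
\]
a contradiction. Theorem \ref{thm:main} now applies.
\end{proof}

This leads to a complete classification on $L^q$-spaces for $1\le q\le2$. Hilbert spaces are the case $q=2$.

\begin{corollary}\label{cor:Lq}
Let $1\le q\le2$, and let $\lambda$ be a $\sigma$-finite measure such that $X=L^q(\lambda)$ is separable and infinite dimensional. Let $c(f,g)=\|f-g\|_q^p$ with $p>0$, and let $\eps>0$.
\begin{enumerate}
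\item[(a)] If $p<q$, then $S_\eps$ is definite and metrizes $p$-Wasserstein convergence.
\item[(b)] If $p=q$, then $S_\eps$ is definite, but it does not control convergence in law, even on the closed unit ball.
\item[(c)] If $p>q$, then $S_\eps$ takes negative values, and it vanishes at some pair of distinct measures.
\end{enumerate}
\end{corollary}
\begin{proof}
The cost $|s-t|^q$ is of negative type on $\R$. By integration, so is $\|f-g\|_q^q$ on $X$. Theorem \ref{thm:definite} and Proposition \ref{prop:power} give (a) and the definiteness in (b).

Choose unit vectors $f_1,f_2,\ldots$ supported on disjoint sets $A_1,A_2,\ldots$. For each $g\in X$, we have $\|g\mathbf 1_{A_n}\|_q\to0$, and hence $\|f_n-g\|_q^q-\|f_n\|_q^q\to\|g\|_q^q$. Thus the Kadec--Klee property fails on the closed unit ball for $p=q$, and Theorem \ref{thm:main} gives (b).

For (c), assign weight $1$ to the points $0$ and $f_1+f_2$, and weight $-1$ to $f_1$ and $f_2$. Then $\sum_{i,j}a_ia_jc(x_i,x_j)=4(2^{p/q}-2)>0$, so Lemma \ref{lem:notneg} applies. Dilating both measures by $s>0$ and replacing $\eps$ by $s^p\eps$ multiplies the divergence by $s^p$. Hence both conclusions of that lemma can be realized at any given $\eps$.
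\end{proof}

\section{Spaces with compact balls}\label{sec:proper}

Suppose that $(X,c)$ is a space of negative type in which all balls $X_R$ are compact. Then the Kadec--Klee property holds, and only the growth rate matters. Let $N(R)$ be the least number of sets in a Borel partition of $X_R$ such that $c\le1$ within each set, and let $h=\limsup_{R\to\infty}R^{-1}\log N(R)$.

\begin{proposition}\label{prop:covering}
If $\eps h<2$, then $S_\eps$ metrizes Wasserstein convergence.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:partition}, $\OT_\eps(\rho,\rho)\le1+\eps\log N(R)$ for $\rho\in\cP(X_R)$. So $\gamma(\eps)\le\eps h$, and Theorem \ref{thm:main} applies.
\end{proof}

On $\R^d$ with the cost $\|x-y\|^p$, $0<p\le2$, the numbers $N(R)$ grow polynomially. So $S_\eps$ metrizes $p$-Wasserstein convergence for every $\eps$, with no tail assumption beyond a finite $p$-th moment. Under exponential growth, the critical parameter in Corollary \ref{cor:critical} can be finite and positive. The next result also shows that the constant $2$ in Proposition \ref{prop:covering} is optimal.

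\begin{theorem}\label{thm:hyperbolic}
Let $X$ be the real hyperbolic space of dimension $d\ge2$ and curvature $-1$, and let $c$ be its geodesic distance. For every $\eps>0$, the divergence $S_\eps$ is definite and controls convergence in law. It metrizes $1$-Wasserstein convergence if and only if $\eps<2/(d-1)$.
\end{theorem}
\begin{proof}
The geodesic distance is of negative type \citep{Faraut1974}, so Theorem \ref{thm:definite} gives definiteness.

For convergence in law, Theorem \ref{thm:law} allows us to assume that $S_\eps(\mu_n,\delta_o)\to0$, where the base point $o$ is arbitrary. Fix $\delta>0$, and let $Y$ be a finite $\delta$-net in the sphere of radius $\delta$ around $o$. If $c(x,o)\ge\delta$, then the geodesic from $o$ to $x$ meets this sphere. So $c(x,y)\le c(x,o)$ for some $y\in Y$, and then
\[
\ip xy=c(x,o)+c(y,o)-c(x,y)\ge\delta .
\]
By Theorem \ref{thm:convergence}, each $\ip\cdot y$ tends to zero in $\mu_n$-probability. Hence $\mu_n(c(\cdot,o)\ge\delta)\to0$.

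Below, $C$ and $C'$ denote constants depending only on $d$. A volume comparison gives $N(R)\le Ce^{(d-1)R}$, so Proposition \ref{prop:covering} covers $\eps<2/(d-1)$. By Corollary \ref{cor:critical}, it remains to show that $\gamma(\eps)=2$ for $\eps=2/(d-1)$.

Let $\xi,\xi'$ be independent and uniform on the sphere of radius $R\ge1$ around $o$, and let $\vartheta$ be the angle between them at $o$. The hyperbolic law of cosines gives $\sinh(c(\xi,\xi')/2)=\sinh(R)\sin(\vartheta/2)$. Moreover, $\mathbb P(\sin(\vartheta/2)\le s)\le Cs^{d-1}$ for all $s\ge0$. It follows that
\[
\mathbb P(c(\xi,\xi')\le t)\le C'e^{(d-1)(t/2-R)}=C'e^{(t-2R)/\eps},\quad t\ge0 .
\]
Using this bound for $t\le2R$ and the trivial bound for $t>2R$, we obtain
\[
\E e^{-c(\xi,\xi')/\eps}=\frac1\eps\int_0^\infty e^{-t/\eps}\,\mathbb P(c(\xi,\xi')\le t)\diff t\le\Big(\frac{2C'R}\eps+1\Big)e^{-2R/\eps}.
\]
Thus $\eps\log D_\eps(R)\ge2R-O(\log R)$, and $\gamma(\eps)=2$.
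\end{proof}

\section{Discussion}\label{sec:discussion}

For costs of negative type, the Sinkhorn divergence identifies the target distribution without any compactness assumption, but its control of convergence depends on the geometry. For functional data with the squared $L^2$ cost, a model can drive the loss to zero while its samples carry high-dimensional noise of fixed norm (Example \ref{ex:noise}). Lowering the exponent of the cost by any amount rules this out (Corollary \ref{cor:Lq}). For data in hyperbolic space, convergence of first moments is guaranteed only if the regularization is below a threshold that decreases with the dimension (Theorem \ref{thm:hyperbolic}).

The convergence results are qualitative, and rates for particular targets would be of interest. We have also not treated costs for which $e^{-c/\eps}$ is positive definite for some values of $\eps$ only. Our proof of Lemma \ref{lem:Young} uses dilations in Schoenberg's embedding, which are not available for such costs.

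\end{document}
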